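# The Price of Corruption in Lexicographic Multi-Armed Bandits with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lexicographic multi-armed bandits with $K$ arms, $M$ objectives and a known trade-off parameter $\lambda$, where an adversary may spend a corruption budget $C$ on each objective. For known $C$, Xue *et al.* [2025a] bound the corruption term in the regret of objective $i$ by $O(K\Lambda^iC)$, where $\Lambda^i=1+\lambda+\dots+\lambda^{i-1}$. With one objective, the factor $K$ can be replaced by a constant. We show that this fails for many objectives whenever $\lambda\le1$, and we determine the best replacement. For expected regret and fixed $\lambda$, the smallest factor valid for all $K$ has order
$$\log M\ \ (\lambda=0),\qquad \sqrt M\ \ (0<\lambda<1),\qquad \log\log M\ \ (\lambda=1),\qquad 1\ \ (\lambda>1).$$
The lower bounds hold for long enough horizons, even with known $C$, no noise and full information. The $\sqrt M$ bound uses exponentially many arms. The matching algorithm needs the horizon $T$ but not $C$, and the rest of its regret is a problem-dependent $O(\log^2T)$ term. We do not claim that it is computationally efficient.

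## 1 Introduction

In a lexicographic bandit problem, every pull returns $M$ rewards that are ranked by importance [Tekin and Turgay, 2018; Hüyük and Tekin, 2021]. The agent is compared with the lexicographic optimal arm $a_*$ on each objective separately:
$$R^i(T)=\sum_{t=1}^T\Delta^i(a_t),\qquad \Delta^i(a)=\mu^i(a_*)-\mu^i(a).$$
Here $\mu^i(a)$ is the mean reward of arm $a$ on objective $i$. For $i\ge2$, the gap $\Delta^i(a)$ can be negative.

Xue *et al.* [2025a] introduced adversarial corruptions into this problem, with a budget $C$ for each objective. Their known-budget algorithm, CMOB-KB, pays $O(\Lambda^iC)$ for every arm with $\Delta^i(a)>0$. In the bound for their unknown-budget algorithm, CMOB-UB, the quantity $KC$ multiplies the gap-dependent term. They compare both results with the single-objective lower bound $\Omega(C)$, which settles the exponent of $C$ but not its coefficient.

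For one objective, the coefficient is an absolute constant [Zimmert and Seldin, 2021; Hu and Chen, 2025]. This suggests that a better lexicographic algorithm would pay only $O(\Lambda^iC)$. For fixed $\lambda<1$, that cost would not grow with the number of objectives.

We show that no such algorithm exists when $\lambda\le1$. The adversary can spend its $M$ budgets on different time scales, while the resulting regret accumulates on one objective. For $M\ge3$, define
$$\Gamma(M,\lambda)=\begin{cases}\ln M,&\lambda=0,\\ \sqrt M,&0<\lambda<1,\\ \ln\ln M,&\lambda=1,\\ 1,&\lambda>1.\end{cases}$$
Our results concern expected regret with $\lambda$ fixed and known.

- **Lower bounds.** In the worst case over $K$ and $T$, some objective $i$ suffers regret $\Omega(\Gamma\Lambda^iC)$. No instance-dependent $o(T)$ term can absorb this cost (Theorem 1 and Corollary 1).
- **A matching algorithm.** Given $T$ but not $C$, an algorithm achieves $O(\Gamma\Lambda^iC)$ plus a problem-dependent $O(\log^2T)$ term on all objectives at once (Theorem 2).
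- **Negative gaps must be used.** For $0<\lambda<1$, the optimal factor rises from $\sqrt M$ to $M$ if only positive gaps are counted.
- **Dependence on the number of arms.** For $\lambda\le1$ and known $C$, the best factor valid for all $M$ has order $\log K$ (Theorem 1 and Proposition 1).

## 2 Related Work

### 2.1 Corruption-tolerant Bandits

The corruption model is due to Lykouris *et al.* [2018]. Gupta *et al.* [2019] obtained an additive $O(KC)$ term by sampling arms at random in epochs. Tsallis-INF [Zimmert and Seldin, 2021] and BARBAT [Hu and Chen, 2025] avoid the factor $K$. Jin and Zhou [2027] combine an $O(C)$ term with asymptotic optimality, and show that its coefficient is at least 2 when the budget is unknown. Our exploration scheme borrows fixed epochs from BARBAT and inverse-square probabilities from Tsallis-INF. Our lower bounds iterate the standard device of hiding a gap $\epsilon$ for $C/\epsilon$ rounds.

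### 2.2 Multi-objective Bandits

The closest work is Xue *et al.* [2025a], whose model we adopt. Without corruptions, Xue *et al.* [2025b] prove a lower bound for lexicographic Lipschitz bandits, and Xue *et al.* [2026] give bounds in terms of the normalized gap used below. Shi [2026] studies corrupted vector rewards under a scalarized regret and one budget on the sum of per-round $\ell_\infty$ corruptions. In our model that sum can reach $MC$. We know of no earlier lower bound showing that the corruption cost, in units of $\Lambda^iC$, grows with $M$.

### 2.3 Load Balancing and Discrepancy

Our first construction adapts the halving idea in the load-balancing lower bound of Azar *et al.* [1995]. Section 5.2 uses the greedy $\ell_p$ rule of Awerbuch *et al.* [1995], whose ratio $1/(2^{1/p}-1)$ appears in Caragiannis [2008].

Our second construction uses Hadamard matrices as in discrepancy theory. The absence of a $\sqrt{\log M}$ factor in the matching upper bound parallels the theorem of Spencer [1985], which we do not invoke. Section 5.3 builds on weighted minimax play [Lee *et al.*, 2022], the Prod update [Cesa-Bianchi *et al.*, 2007], von Neumann winners [Dudík *et al.*, 2015] and Maurey's sampling argument [Pisier, 1981].

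## 3 Preliminaries

We write $\|\cdot\|$ for the maximum norm, $y^\pm=\max\{\pm y,0\}$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\lambda$, unless the term is called problem-dependent.

Round $t$ has three steps.

1. Rewards $r_t(a)$ are drawn independently of the past, with means $\mu(a)\in[0,1]^M$ and 1-sub-Gaussian coordinates.
2. The adversary sees these rewards and the history, and replaces them by $\tilde r_t(a)$. The amounts $c_t^i=\max_a|\tilde r_t^i(a)-r_t^i(a)|$ must satisfy $c_t^i\le1$ and $\sum_tc_t^i\le C$ for each $i\in[M]$.
3. The agent chooses $a_t$, possibly using fresh randomness, and observes $\tilde r_t(a_t)$.

**Definition 1 (Admissibility).** For $\lambda\ge0$, a vector $d$ is *admissible* if
$$d^1\ge0\quad\text{and}\quad d^i\ge-\lambda\max_{j<i}d^j\quad\text{for all }i\ge2.$$
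An instance is admissible if it has an arm $a_*$ for which every $\Delta(a)=\mu(a_*)-\mu(a)$ is admissible.

The first nonzero coordinate of an admissible vector is positive. Hence $a_*$ is lexicographic optimal, and Definition 1 is the local trade-off condition of Xue *et al.* [2025a]. Admissibility is preserved by nonnegative scaling, by increasing coordinates, and by concatenating vectors.

**Definition 2 (Price of Corruption).** The price $P(M,\lambda)$ is the infimum of all $\kappa$ with the following property. For every $K$, some algorithm that is given $\lambda$, $T$ and $C$ satisfies
$$\mathrm E R^i(T)\le\kappa\Lambda^iC+o(T)\quad\text{for all }i\in[M]$$
on every admissible instance. The $o(T)$ term may depend on the instance, but not on $C$ or on the adversary.

Our problem-dependent bound uses the normalized gaps
$$g(a)=\max_i\frac{|\Delta^i(a)|}{\Lambda^i},\qquad g_{\min}=\min_{g(a)>0}g(a),\qquad H=\sum_{a}\frac1{\max\{g(a),g_{\min}\}}.$$
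We assume that some $g(a)$ is positive, since otherwise all regrets vanish.

## 4 Hard Scenarios for Lexicographic Bandit Algorithms

In our hard instances, the arms are strings of $h$ bits and the optimal arm is a secret string $\sigma$. Later bits affect the rewards less, so they can be hidden for longer. Each bit therefore causes regret of order $C$. One budget cannot pay for all the bits, but separate budgets can.

**Theorem 1.** *Let $h\ge1$ and $K=2^h$. In each case below, there are $K$ admissible instances with $K$ arms and deterministic rewards that have the following property. For all integers $C\ge1$ and $T\ge2K^2MC$, and every algorithm, the stated bound holds for one of these instances, some oblivious adversary and some objective $i$. The algorithm may know $C$ and observe the corrupted rewards of all arms.*

*(a) If $\lambda\ge0$ and $M\ge K$, then $\mathrm ER^i(T)\ge hC/4$.*

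*(b) If $0<\lambda\le1$, $h$ is a power of two and $M\ge3h$, then $\mathrm ER^i(T)\ge\lambda\sqrt h\,C/2$. Moreover, $\mathrm E\sum_t(\Delta^j(a_t))^+\ge\lambda hC/8$ for some objective $j$.*

*(c) If $\lambda=1$ and $M\ge2^K-1$, then $\mathrm ER^i(T)\ge h\Lambda^iC/16$.*

All proofs are given in the appendices.

**Remark 1.** Part (a) includes $\lambda=0$, where one arm is best on every objective. The cost of corruption therefore grows with $M$ even when the objectives do not conflict.

**Remark 2.** For $0<\lambda<1$, the maximum in Definition 1 lets any earlier objective justify a loss on objective $i$, at a discount of only $\lambda$. All earlier budgets then act on objective $i$, although $\Lambda^i$ stays bounded. For $\lambda\ge1$, the factor $\Lambda^i\ge i$ already accounts for these budgets. This explains why $\Gamma$ is not monotone in $\lambda$.

## 5 Algorithms

We first give a common framework, followed by two selection rules. Set
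$$c_\lambda=\begin{cases}1/(1-\lambda),&\lambda<1,\\2,&\lambda=1,\\ \lambda/(\lambda-1),&\lambda>1,\end{cases}\qquad \theta=\frac1{30c_\lambda M},\qquad \ell=\ln(3KMT^2),\qquad \iota=\frac{25\ell}\theta .$$
Let $N_m=32^m$, and let $L$ be the largest integer with $N_{L+2}\le T$. We assume $L\ge1$, since otherwise the regret is at most $32^3$.

### 5.1 Common Framework

**Algorithm 1.** Start with scores $s_0\equiv0$ and any distribution $\pi_0$ on the arms. For each epoch $m=1,\dots,L$:

1. Set $W_m(a)=\theta s_{m-1}(a)+\tau_m$ and $q_m(a)=\iota N_m/W_m(a)^2$. Here $\tau_m$ is the unique real number for which all $W_m(a)>0$ and $\sum_aq_m(a)=1$.
2. Play $N_m$ rounds. In each round, with probability $\theta$ *explore* by drawing $a_t\sim q_m$. Otherwise draw $a_t\sim\pi_{m-1}$.
3. Sum the reward vectors seen while exploring $a$ in this epoch, divide by $\theta q_m(a)$, and clip each coordinate to $[0,N_m]$. Call the result $V_m(a)$, and put $\underline V_m(a)=V_m(a)-W_m(a)\mathbf 1$.
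4. Say that $x\in\mathbb R_+^M$ *certifies* $a$ if $\underline V_m(a)-\underline V_m(a')+x$ is admissible for all $a'$. Let $s_m(a)$ be the least $s\ge0$ such that $s\mathbf 1$ certifies $a$. Let $\hat a_m$ minimize $s_m$.
5. Obtain $\pi_m$ from the selection rule.

After epoch $L$, obtain multipliers $\chi_m(a)\in[1,24]$ from the selection rule, and put
$$n(a)=(1-\theta)\sum_{m=1}^{L-1}N_{m+1}\pi_m(a)(\chi_m(a)-1).$$
In each of the remaining $T'$ rounds, *replay* arm $a$ with probability $n(a)/T'$, and otherwise play $\hat a_L$. This is well defined because $\sum_an(a)\le46N_L\le T'$.

A certificate lists, objective by objective, an amount of error that would make an arm look optimal.

### 5.2 Load-balancing Rule: $\lambda=0$ or $\lambda\ge1$

For any $\lambda\ge 0$ and $x\ge0$, define
$$U^1(x)=x^1,\qquad U^i(x)=x^i+\lambda\max_{j<i}U^j(x),\qquad \bar U^i=U^i/\Lambda^i.$$
These maps are monotone, and $\bar U^i(s\mathbf 1)=s$. When $\lambda=0$ or $\lambda\ge1$ they are also linear, so they can be treated as loads on machines. The set of machines is
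$$I=\begin{cases}[M],&\lambda=0,\\ \{2^k:k\ge0,\ 2^k\le M\}\cup\{M\},&\lambda=1,\\ \{M\},&\lambda>1.\end{cases}$$

**Algorithm 2.** Put $p=1+\ln|I|$, $\bar U^I=(\bar U^i)_{i\in I}$ and $X_0=0$. After epoch $m$, choose an arm $b_m$ and a certificate $x_m$ of it that minimize $\|X_{m-1}+\bar U^I(x_m)\|_p$. Set $X_m=X_{m-1}+\bar U^I(x_m)$, and let $\pi_m$ be the point mass at $b_m$. Use $\chi\equiv1$.

The minimum exists because the sets of certificates are closed and nonempty, and the objective tends to infinity with $\|x_m\|$.

### 5.3 Replay Rule: $0<\lambda<1$

By Theorem 1(b), the positive gaps alone can add up to order $MC$. This rule arranges that, under every weighting of the objectives, the negative gaps it collects are comparable to the positive ones. Replaying past choices then cancels most of the regret.

**Gap estimates.** Form $u_m(a)$ from $V_m(\hat a_m)-V_m(a)$ by moving each coordinate toward zero by $W_m(\hat a_m)+W_m(a)$, stopping at zero. Put
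$$\xi_m=\max_a\big(\|u_m(a)\|-\tfrac14\|u_{m+1}(a)\|\big)^+.$$
Let $D_m$ be the least power of two that is at least
$$\max\Big\{1,\ 2\max_{k<m}\xi_k,\ \frac1M\sum_{k<m}\xi_k\Big\}.$$
The candidate set is $\mathcal A_m=\{a:\|u_m(a)\|\le D_m\}$, which contains $\hat a_m$.

A *stage* is a maximal run of epochs with the same value of $D_m$. Epoch $m<L$ is *inner* if $D_{m+1}=D_m$. In that case $\xi_m\le D_m/2$, so $\mathcal A_{m+1}\subseteq\mathcal A_m$.

**Tests.** For integers $j\ge0$ with $2^j\le\sqrt M$, put $\gamma_j=2^j/\sqrt M$ and $k_j=\lceil M2^{-3j/2}\rceil$. Let $\mathcal N_j$ consist of the probability vectors in $\mathbb R^M$ whose entries are multiples of $1/k_j$.

A *test* $\psi$ gives a function $\psi_m:\mathcal A_m^2\to[0,1]$ in each epoch. Write $Y=(u_m(a)-u_m(a'))/(2D_m)$. We use two kinds of tests.

- The *size test* is $\psi_m(a,a')=\|u_m(a)\|/D_m$. Its initial weight is $1/2$.
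- For each $j$ and $\hat\nu\in\mathcal N_j$, a *direction test* is $\psi_m(a,a')=\|Y\|\,\mathbb I(\langle\hat\nu,Y\rangle\ge2\gamma_j\|Y\|)$. Its initial weight is $2^{-j-2}/|\mathcal N_j|$.

Below, $\mathrm E_\pi$ averages over auxiliary independent draws $A_m\sim\pi_m$, with all observed data held fixed.

**Algorithm 3.**

1. In the first two epochs of a stage, $w_m(\psi)$ is the initial weight. Later in the stage, use
$$w_{m+2}(\psi)=w_m(\psi)\Big(1+\frac{\alpha_m-\beta_m}2\Big),$$
where $\alpha_m=\mathrm E_\pi\psi_m(A_m,A_{m+1})$ and $\beta_m=\mathrm E_\pi\psi_m(A_{m+1},A_m)$.
2. Choose a distribution $\pi_m$ on $\mathcal A_m$ such that
$$\sum_\psi w_m(\psi)\sum_a\pi_m(a)\big(\psi_m(a,a')-\psi_m(a',a)\big)\le0\quad\text{for all }a'\in\mathcal A_m.\tag{1}$$
It exists because a zero-sum game with an antisymmetric matrix has value zero.
3. After epoch $L$, choose multipliers $\chi_m(a)\in[1,24]$ that minimize the largest coordinate of
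$$\widehat Q(\chi)=\sum_{m=1}^{L-1}\mathrm E_\pi\big[\chi_m(A_m)\big(u_m(A_m)-u_m(\hat a_L)\big)\big].$$

### 5.4 Regret Bounds

**Theorem 2.** *Let $M\ge3$ and $\lambda\ge0$. On every admissible instance and against every adversary with budget $C$, Algorithm 1 with the rule for $\lambda$ satisfies, for all $i\in[M]$,*
$$\mathrm ER^i(T)\le O\Big(\Gamma(M,\lambda)\,\Lambda^i\,\big(C+M^2H\log T\log(KMT)\big)\Big).$$
*For $0<\lambda<1$, the same bound with $M$ in place of $\Gamma$ holds for $\mathrm E\sum_t|\Delta^i(a_t)|$.*

**Corollary 1.** *For every fixed $\lambda\ge0$ and all $M\ge3$, $P(M,\lambda)=\Theta(\Gamma(M,\lambda))$.*

**Remark 3.** Theorem 1 reveals $C$ to the agent and Theorem 2 does not. Knowledge of the budget therefore does not change the order of the price.

**Remark 4.** For $0<\lambda<1$, the two theorems show that the price for $\sum_t(\Delta^i(a_t))^+$ is $\Theta(M)$. An analysis that only counts pulls of arms with $\Delta^i(a)>0$ cannot reach $\sqrt M$.

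The next result measures the cost in terms of $K$ instead of $M$.

**Proposition 1.** *For all $K$, $M$ and $\lambda$, an algorithm given $\lambda$, $T$ and $C$ achieves $\mathrm ER^i(T)\le O(\Lambda^iC\log(2K))+o(T)$ for all $i$ on admissible instances, with $o(T)$ as in Definition 2.*

**Remark 5.** By Theorem 1(a) and (c), the factor $\log K$ is optimal for $\lambda\le1$ when $M$ is unrestricted. Proposition 1 also shows that a price of order $\sqrt M$ requires $K\ge e^{\Omega(\sqrt M)}$ arms.

## 6 Conclusion and Future Work

For each fixed trade-off parameter, we determined how the cost of corruption depends on the number of objectives. The factor $K$ in the corruption term of CMOB-KB can be replaced by $\Gamma(M,\lambda)$, and by no $K$-independent factor of smaller order.

Our upper bounds are in expectation and use the horizon, whereas CMOB-KB is an anytime algorithm with a high-probability guarantee. We have not optimized the corruption-free term, and Algorithm 3 stores exponentially many weights. It remains open whether an efficient or anytime algorithm attains $\sqrt M$. We also leave open the joint dependence on $K$ and $M$.

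## A Proof of Theorem 1

Arms $a$ and instances $\sigma$ are both indexed by $\{\pm1\}^h$. Unused objectives come last and have constant reward $1/2$.

Each construction has times $t_1<\dots<t_h\le T$ such that all corrupted rewards through round $t_k$ depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{k-1}$. For uniformly random $\sigma$, this gives
$$\Pr\big((a_t)_k\ne\sigma_k\big)=\tfrac12\quad\text{for all }t\le t_k.\tag{2}$$

### Parts (a) and (c)

Let $\mathrm{dist}(a,v)=2^{-k}$ if $a$ and $v$ first differ in bit $k$, and let $\mathrm{dist}(a,a)=0$. Assign to each string $v$ its own block $I_v$ of consecutive objectives. Choose a vector $\phi_v$ on that block such that $\|\phi_v\|\le M$ and both $\phi_v$ and $\mathbf 1-\phi_v$ are admissible. The choices are specified below.

Put $\epsilon=1/(2M)$. On block $I_v$, instance $\sigma$ has means
$$\mu(a)=\tfrac12\mathbf 1-\epsilon\,\mathrm{dist}(a,v)\,\phi_v-\epsilon\big(\mathrm{dist}(\sigma,v)-\mathrm{dist}(a,v)\big)^+\mathbf 1.\tag{3}$$
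These lie in $[0,1]$. Write $y=\mathrm{dist}(a,v)-\mathrm{dist}(\sigma,v)$. On this block, $\mu(\sigma)-\mu(a)$ equals $\epsilon y\phi_v$ if $y\ge0$, and $\epsilon|y|(\mathbf 1-\phi_v)$ otherwise. By concatenation, the instance is admissible with optimal arm $\sigma$.

Let $t_k=2^kC/\epsilon$. If $\mathrm{dist}(\sigma,v)=2^{-k}$, the adversary deletes the last term of (3) on $I_v$ through round $t_k$. This costs at most $\epsilon2^{-k}t_k=C$ per objective. For $v=\sigma$, the term is already zero.

Consider the rounds up to $t_k$. If $v$ agrees with $\sigma$ on the first $k-1$ bits, its block shows only the first two terms of (3). For every other $v$, those bits determine $\mathrm{dist}(\sigma,v)$. Thus (2) holds.

Since $\mathrm{dist}(a,\sigma)\ge\frac12\sum_k2^{-k}\mathbb I(a_k\ne\sigma_k)$, some $\sigma$ satisfies
$$\mathrm E\sum_t\mathrm{dist}(a_t,\sigma)\ge\frac14\sum_k2^{-k}t_k=\frac{hC}{4\epsilon}.$$
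For $i\in I_\sigma$ we have $\Delta^i(a)=\epsilon\,\phi^i_\sigma\,\mathrm{dist}(a,\sigma)$. Therefore $\mathrm ER^i(T)\ge\phi_\sigma^ihC/4$ whenever $\phi_\sigma^i\ge0$.

For (a), take blocks of length one and $\phi_v=1$.

For (c), take the blocks $\{2^n,\dots,2^{n+1}-1\}$ for $0\le n<K$. Let $\phi_v$ be the initial segment of $(1,-1,3,-3,5,-5,\dots)$ of the required length. Then $\mathbf 1-\phi_v$ is an initial segment of $(0,2,-2,4,-4,\dots)$, and both are admissible for $\lambda=1$. On block $n$, the largest entry of $\phi_v$ is at least $2^{n-1}\ge i/4=\Lambda^i/4$ for every $i$ in the block. This proves (c).

### Part (b)

Fix an $h\times h$ Hadamard matrix, that is, a sign matrix with orthogonal rows. Index objectives $h+1,\dots,3h$ by the vectors $v$ that are its rows or their negatives. Define
$$\mu^k(a)=\tfrac12+\tfrac12\,4^{-k}\sigma_ka_k\quad(k\le h),\qquad \mu^v(a)=\tfrac12+\tfrac\lambda4\sum_{k}4^{-k}v_ka_k.$$
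The gaps relative to $\sigma$ are
$$\Delta^k(a)=4^{-k}\mathbb I(a_k\ne\sigma_k),\qquad \Delta^v(a)=\tfrac\lambda2\sum_kv_k\sigma_k\Delta^k(a).$$
Since $\sum_k\Delta^k(a)\le\frac43\max_k\Delta^k(a)$, the instance is admissible.

The adversary shows reward $1/2$ for every arm on objective $k$ through round $t_k=2\cdot4^kC$. This costs $C$. The remaining objectives do not depend on $\sigma$, so (2) holds. Hence some $\sigma$ has $\sum_{k\le h}\mathrm ER^k(T)\ge hC$.

Put $y_k=\sigma_k\mathrm ER^k(T)$, so that $\mathrm ER^v(T)=\frac\lambda2\langle v,y\rangle$. By orthogonality, the average of $\langle v,y\rangle^2$ over the rows is $\|y\|_2^2$. Some signed row therefore satisfies
$$\langle v,y\rangle\ge\|y\|_2\ge\|y\|_1/\sqrt h\ge\sqrt h\,C.$$

Finally, for every $v$,
$$|\Delta^v(a)|\ge\tfrac\lambda2\cdot\tfrac23\max_k\Delta^k(a)\ge\tfrac\lambda4\sum_k\Delta^k(a).$$
Thus $\mathrm E\sum_t|\Delta^v(a_t)|\ge\lambda hC/4$. One of the objectives $v$ and $-v$ gives the second claim. ∎

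## B Analysis of the Common Framework

Let $C_m\in\mathbb R_+^M$ collect the sums of $c_t^i$ over epoch $m$, and write $z_m(a)=N_m\Delta(a)$. Sums over epochs start at $m=1$.

**Lemma 1.** *With probability at least $1-1/T$, for all $m$, $a$ and $i$,*
$$|V_m^i(a)-N_m\mu^i(a)|\le W_m(a)+2C_m^i.\tag{4}$$

*Proof.* Fix $m,a,i$ and condition on the history before epoch $m$. Put $\eta=\theta q_m(a)$ and $n=\eta N_m$, so that $W_m(a)=5\sqrt{\ell n}/\eta$. If $n<\ell$, then $W_m(a)>N_m$ and clipping gives (4). Assume $n\ge\ell$.

Let $J_t$ indicate that round $t$ explores $a$. It is Bernoulli with mean $\eta$, independently of the past and of the current rewards and corruptions. For $|s|\le1/2$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives, conditionally on the past,
$$\mathrm Ee^{sJ_tr_t^i(a)}\le1+\eta\big(e^{s\mu^i(a)+s^2/2}-1\big)\le e^{\eta(s\mu^i(a)+3s^2)}.$$
Chernoff's bound with $s=\pm\frac12\sqrt{\ell/n}$ yields $|\sum_tJ_tr_t^i(a)-n\mu^i(a)|\le3.5\sqrt{\ell n}$, except with probability $2e^{-\ell}$.

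Since $c_t^i\in[0,1]$, the process $\exp\sum_t(J_t-2\eta)c_t^i$ is a supermartingale. Hence $\sum_tJ_tc_t^i\le2\eta C_m^i+\ell$, except with probability $e^{-\ell}$.

Add these bounds, use $\ell\le\sqrt{\ell n}$, and divide by $\eta$. Clipping cannot increase the error. A union bound finishes the proof. ∎

From now on, assume (4). Put $x_m^*=4C_m+2W_m(a_*)\mathbf 1$ and $\rho_m=\|x_m^*\|$.

**Lemma 2.** *The vector $x_m^*$ certifies $a_*$. If $x$ certifies $a$, then $|z_m^i(a)|\le U^i(x+x_m^*)$ for all $i$. Furthermore,*
$$s_m(a_*)\le\rho_m,\qquad N_mg(a)-\rho_m\le s_m(a)\le\|z_m(a)\|+2W_m(a)+2\rho_m.\tag{5}$$

*Proof.* By (4), $\underline V_m(a_*)-\underline V_m(a)\ge z_m(a)-x_m^*$ for every $a$. As $z_m(a)$ is admissible, $x_m^*$ certifies $a_*$.

Suppose that $x$ certifies $a$, and put $d=z_m(a)$ and $y=x+x_m^*$. The same inequality shows that $y-d$ is admissible. So $0\le d^1\le y^1$, and for $i\ge2$,
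$$d^i\le y^i+\lambda\max_{j<i}(y^j-d^j),\qquad y^i-d^i\le y^i+\lambda\max_{j<i}d^j.$$
Induction gives $\max\{d^i,y^i-d^i\}\le U^i(y)$, and hence $|d^i|\le U^i(y)$. Taking $x=s_m(a)\mathbf 1$ gives the lower bound in (5).

For the upper bound, (4) shows that each coordinate of $\underline V_m(a_*)-\underline V_m(a)$ is at most $\|z_m(a)\|+2W_m(a)+\rho_m$. Adding this number to every coordinate of the certificate $\rho_m\mathbf 1$ of $a_*$ produces a certificate of $a$. ∎

Define
$$F=32\iota H/\theta,\qquad B=8(C+LF)=O\big(C+M^2H\log T\log(KMT)\big).$$

**Lemma 3.** *There are numbers $\omega_m\ge0$ such that*
$$W_m(a)\le\theta\big(\|z_m(a)\|+N_mg_{\min}\big)+\omega_m,\tag{6}$$
*and the vectors $e_m=4C_m+2\omega_m\mathbf 1$ satisfy $\sum_me_m\le B\mathbf 1$. Consequently, $\|e_m\|\le B$, $\sum_m\|e_m\|\le MB$, and*
$$x_m^*\le e_m+2\theta N_mg_{\min}\mathbf 1,\qquad N_mg(\hat a_m)\le3\|e_m\|.\tag{7}$$

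*Proof.* Set $\rho_0=1$, so that the lower bound in (5) also holds for $m=0$. We claim that
$$\tau_m\le\theta\rho_{m-1}+\theta N_{m-1}g_{\min}+F.$$
Otherwise $W_m(a)>\theta N_{m-1}(g(a)+g_{\min})+F$ for every $a$. Then $W_m(a)^2>\iota N_mH(g(a)+g_{\min})$, which gives $\sum_aq_m(a)<1$, a contradiction.

The claim gives (6) for $m=1$ with $\omega_1=2F$. For $m\ge2$, the claim and (5) give
$$W_m(a)\le\theta\big(\|z_{m-1}(a)\|+N_{m-1}g_{\min}\big)+2\theta W_{m-1}(a)+6\theta W_{m-1}(a_*)+12\theta\|C_{m-1}\|+F.$$
Since $8\theta\le1/2$, induction proves (6) with $\omega_m=\frac12\omega_{m-1}+12\theta\|C_{m-1}\|+F$. As $\sum_m\|C_m\|\le MC$, we obtain $\sum_m\omega_m\le C+4LF$, and so $\sum_me_m\le B\mathbf 1$.

The first part of (7) follows from (6) at $a_*$. By (5),
$$N_mg(\hat a_m)\le2\rho_m\le2\|e_m\|+4\theta N_mg_{\min}.$$
Either $g(\hat a_m)=0$ or $g(\hat a_m)\ge g_{\min}$, and the second part follows in both cases. ∎

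Let $\bar R^i$ be the sum over rounds of the conditional expectation of $\Delta^i(a_t)$ given the past. Then $\mathrm ER^i(T)=\mathrm E\bar R^i$, and failure of (4) contributes at most 1. Ordinary draws from $\pi_1,\dots,\pi_{L-1}$ and replays together contribute exactly $32(1-\theta)Q^i(\chi)$ to $\bar R^i$, where
$$Q(\chi)=\sum_{m<L}\mathrm E_\pi\big[\chi_m(A_m)z_m(A_m)\big].$$

**Lemma 4.** *All other plays contribute $O(\Lambda^iB)$ to $\bar R^i$, even when gaps are replaced by their absolute values.*

*Proof.* It suffices to bound their total normalized gap by $O(B)$. Epoch 1 costs at most 32. Since $T<32^3N_L$, the final plays of $\hat a_L$ cost $O(B)$ by (7).

Exploration in epoch $m\ge2$ costs $\theta N_m\sum_aq_m(a)g(a)$. Arms with $N_{m-1}g(a)\le8\|e_{m-1}\|$ contribute at most $256\theta\|e_{m-1}\|$ in total. For any other arm, (7) gives $\rho_{m-1}\le N_{m-1}g(a)/4$. By (5),
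$$W_m(a)>W_m(a)-W_m(a_*)\ge\theta\big(N_{m-1}g(a)-2\rho_{m-1}\big)\ge\theta N_{m-1}g(a)/2.$$
Such an arm contributes at most $4096\iota/(\theta g(a))$. Summing over arms and epochs gives at most $256\theta MB+128LF=O(B)$. ∎

It remains to bound $Q^i(\chi)$ for each rule.

## C Proof of Theorem 2 for $\lambda=0$ and $\lambda\ge1$

For $\lambda=0$ we have $\bar U^i(x)=x^i$. For $\lambda\ge1$, the sequence $U^i(x)$ is nondecreasing in $i$, so
$$\bar U^i(x)=\frac{\sum_{j\le i}\lambda^{-j}x^j}{\sum_{j\le i}\lambda^{-j}}.$$
In all cases, the least $k\in I$ with $k\ge i$ satisfies $\bar U^i\le c_\lambda\bar U^k$ on $\mathbb R_+^M$.

Put $X_m^*=\sum_{k\le m}\bar U^I(x_k^*)$ and fix $n\le L$. The pair $(a_*,x_m^*)$ is available to Algorithm 2. By convexity of $y\mapsto y^p$, for $m\le n$,
$$\begin{aligned}\|X_m\|_p^p-\|X_{m-1}\|_p^p&\le\|X_{m-1}+\bar U^I(x_m^*)\|_p^p-\|X_{m-1}\|_p^p\\&\le\|X_n+X_m^*\|_p^p-\|X_n+X_{m-1}^*\|_p^p.\end{aligned}$$
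Summing gives $2^{1/p}\|X_n\|_p\le\|X_n\|_p+\|X_n^*\|_p$. Since $2^{1/p}-1\ge(\ln2)/p$ and $|I|^{1/p}\le e$, we get $\|X_n\|\le4p\|X_n^*\|$.

By (7), $\|X_n^*\|\le B+3\theta N_ng_{\min}$. Lemma 2 and linearity now give, for every $i$,
$$\sum_{m\le n}\frac{|z_m^i(b_m)|}{\Lambda^i}\le Z:=5c_\lambda p\,(B+3\theta N_ng_{\min}).$$

Take $n$ to be the last epoch with $g(b_n)>0$. If there is none, then $Q=0$. Otherwise $N_ng_{\min}\le N_ng(b_n)\le Z$. As $p\le M$, this gives $Z\le5c_\lambda pB+Z/2$.

Hence $Q^i\le10c_\lambda p\Lambda^iB$. Since $p=O(\Gamma(M,\lambda))$, Lemma 4 completes the proof. ∎

## D Proof of Theorem 2 for $0<\lambda<1$

### Step 1: Accuracy of the gap estimates

Here $\Lambda^i\le c_\lambda$, so (7) gives $\|z_m(\hat a_m)\|\le3c_\lambda\|e_m\|$. Put $f_m^i=2e_m^i+\|e_m\|/M$, so that $\sum_mf_m^i\le3B$. We claim that
$$\big|u_m^i(a)-z_m^i(a)+z_m^i(\hat a_m)\big|\le f_m^i+\frac{\|z_m(a)\|}{5M}.\tag{8}$$

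If $g(a)=g(\hat a_m)=0$, then (4) and the shrinkage toward zero give $|u_m^i(a)|\le4C_m^i$, which suffices. Otherwise $N_mg_{\min}\le\|z_m(a)\|+\|z_m(\hat a_m)\|$. By (4) and (6), the left side of (8) is then at most
$$4C_m^i+2W_m(a)+2W_m(\hat a_m)\le2e_m^i+6\theta\big(\|z_m(a)\|+\|z_m(\hat a_m)\|\big).$$
The choice of $\theta$ gives (8).

With $\varepsilon_m=6c_\lambda\|e_m\|$, it follows that
$$\tfrac45\|z_m(a)\|-\varepsilon_m\le\|u_m(a)\|\le\tfrac65\|z_m(a)\|+\varepsilon_m.\tag{9}$$
Because $z_{m+1}=32z_m$, this yields $\xi_m\le\varepsilon_m+\varepsilon_{m+1}$. Therefore $D_L=O(B)$. The scales of different stages are distinct powers of two, so they also sum to $O(B)$.

### Step 2: An inequality for every test

Fix a stage with scale $D$, and let $\sum'$ range over its inner epochs. For inner $m$, the distribution $\pi_{m+1}$ is supported on $\mathcal A_m$. By (1), the update from $w_m$ to $w_{m+2}$ does not increase the total weight. This also applies to the last such update, which the algorithm never uses.

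The initial weights sum to at most 1. Thus a test with initial weight $w$ satisfies
$$w\prod\Big(1+\frac{\alpha_m-\beta_m}2\Big)\le1,$$
where the product is over the inner epochs of either fixed parity. For $\alpha,\beta\in[0,1]$,
$$1+\frac{\alpha-\beta}2\ge\Big(1+\frac\alpha2\Big)\Big(1-\frac\beta2\Big)\ge(3/2)^\alpha(1/2)^\beta.$$
Taking logarithms and adding the two parities gives
$${\sum}'\alpha_m\le2{\sum}'\beta_m+5\ln(1/w).\tag{10}$$

### Step 3: The size test

Put $\zeta_m=\mathrm E_\pi\|u_m(A_m)\|/D\le1$. For the size test, $\alpha_m=\zeta_m$ and $\beta_m\le\zeta_{m+1}/4+\xi_m/D$. The definition of $D$ gives $\sum'\xi_m\le MD$. By (10),
$${\sum}'\zeta_m\le\tfrac12\Big({\sum}'\zeta_m+1\Big)+2M+5\ln2.$$
Hence $\sum'\alpha_m$ and $\sum'\beta_m$ are both $O(M)$.

For every $m<L$, define $Z_m=u_m(A_m)-u_m(A_{m+1})$. For inner epochs of this stage, put $Y_m=Z_m/(2D)$. Then
$$S:={\sum}'\mathrm E_\pi\|Y_m\|\le\tfrac12{\sum}'(\alpha_m+\beta_m)=O(M).$$
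Summing $D\zeta_m$ over all epochs of all stages and using (9), we also obtain
$$\sum_{m\le L}\mathrm E_\pi\|z_m(A_m)\|=O(MB).\tag{11}$$
Since $\chi\le24$, this bound and Lemma 4 prove the statement about absolute gaps.

### Step 4: The direction tests

Fix any probability vector $\nu\in\mathbb R^M$. Put $y_m=\langle\nu,Y_m\rangle/\|Y_m\|$, with $y_m=0$ if $Y_m=0$.

For a given $j$, let $\hat\nu\in\mathcal N_j$ be the empirical distribution of $k_j$ independent draws from $\nu$. For fixed $Y_m\ne0$, Hoeffding's inequality bounds each one-sided deviation of $\langle\hat\nu,Y_m\rangle$ by $\gamma_j\|Y_m\|$ with probability
$$e^{-k_j\gamma_j^2/2}\le\delta_j:=\exp(-2^{j/2-1}).$$
Consequently,
$$\begin{aligned}\Pr\big(\langle\hat\nu,Y_m\rangle\ge2\gamma_j\|Y_m\|\big)&\ge\mathbb I(y_m\ge3\gamma_j)-\delta_j,\\ \Pr\big(\langle\hat\nu,Y_m\rangle\le-2\gamma_j\|Y_m\|\big)&\le\mathbb I(y_m\le-\gamma_j)+\delta_j.\end{aligned}$$
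Inequality (10) holds for every direction test. Averaging it over $\hat\nu$ gives
$${\sum}'\mathrm E_\pi\|Y_m\|\mathbb I(y_m\ge3\gamma_j)\le2{\sum}'\mathrm E_\pi\|Y_m\|\mathbb I(y_m\le-\gamma_j)+3\delta_jS+5\ln(2^{j+2}|\mathcal N_j|).\tag{12}$$

We have $|\mathcal N_j|=\binom{M+k_j-1}{k_j}\le(2eM/k_j)^{k_j}$ and $1\le M2^{-3j/2}\le k_j\le2M2^{-3j/2}$. The last term of (12) is therefore $O((j+1)M2^{-3j/2})$.

Because the $\gamma_j$ double, every $y\in[-1,1]$ satisfies
$$y^+\le3\gamma_0+\sum_j3\gamma_j\mathbb I(y\ge3\gamma_j),\qquad \sum_j\gamma_j\mathbb I(y\le-\gamma_j)\le2y^-.$$
Multiply (12) by $3\gamma_j$ and sum over $j$. The series $\sum_j2^j\delta_j$ and $\sum_j(j+1)2^{-j/2}$ converge, and $S=O(M)$. Hence
$${\sum}'\mathrm E_\pi\langle\nu,Y_m\rangle^+\le12{\sum}'\mathrm E_\pi\langle\nu,Y_m\rangle^-+O(\sqrt M).$$

Now multiply by $2D$ and sum over stages. If $m<L$ is not inner, then
$$\|Z_m\|\le D_m+D_{m+1}/4+\xi_m\le2D_{m+1},$$
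so these epochs contribute $O(B)$ in total. Thus, uniformly in $\nu$,
$$\sum_{m<L}\mathrm E_\pi\langle\nu,Z_m\rangle^+\le12\sum_{m<L}\mathrm E_\pi\langle\nu,Z_m\rangle^-+O(\sqrt MB).\tag{13}$$

### Step 5: Returning to the true gaps

Write
$$Z_m=z_m(A_m)-\tfrac1{32}z_{m+1}(A_{m+1})+\mathrm{err}_m.$$
By (8) and (11), $\sum_{m<L}\mathrm E_\pi|\mathrm{err}_m^i|=O(B)$ for each $i$. The same bound holds for $\langle\nu,\mathrm{err}_m\rangle$. By (9), $\|z_L(A_L)\|=O(B)$.

Put $\Sigma^\pm(\nu)=\sum_{m<L}\mathrm E_\pi\langle\nu,z_m(A_m)\rangle^\pm$. Taking positive and negative parts in the identity above gives
$$\begin{aligned}\Sigma^+&\le\sum_{m<L}\mathrm E_\pi\langle\nu,Z_m\rangle^++\tfrac1{32}\Sigma^++O(B),\\ \sum_{m<L}\mathrm E_\pi\langle\nu,Z_m\rangle^-&\le\Sigma^-+\tfrac1{32}\Sigma^++O(B).\end{aligned}$$
Together with (13), these yield $\Sigma^+\le12\Sigma^-+\frac{13}{32}\Sigma^++O(\sqrt MB)$. Therefore
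$$\Sigma^+(\nu)-24\Sigma^-(\nu)\le O(\sqrt MB)\quad\text{for every }\nu.\tag{14}$$

### Step 6: Replay

The function $\langle\nu,Q(\chi)\rangle$ is bilinear on the product of a simplex and a box. For fixed $\nu$, it is minimized by taking multiplier 24 on negative terms and 1 on the others. The minimax theorem and (14) give
$$\min_\chi\max_iQ^i(\chi)=\max_\nu\big(\Sigma^+(\nu)-24\Sigma^-(\nu)\big)\le O(\sqrt MB).$$

Algorithm 3 optimizes $\widehat Q$ instead of $Q$. By (8),
$$\big|u_m^i(a)-u_m^i(\hat a_L)-z_m^i(a)\big|\le2f_m^i+\frac{\|z_m(a)\|}{5M}+2\|z_m(\hat a_L)\|.$$
Also $\sum_{m<L}\|z_m(\hat a_L)\|\le\|z_L(\hat a_L)\|=O(B)$. With (11), this shows that $\|\widehat Q(\chi)-Q(\chi)\|=O(B)$ uniformly in $\chi$.

The chosen multipliers therefore satisfy $Q^i(\chi)\le O(\sqrt MB)$ for every $i$. Lemma 4 completes the proof. ∎

## E Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $T=2K^2MC$ and let $C\to\infty$. The family of instances is finite and fixed, so the $o(T)$ terms are $o(C)$.

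- For $\lambda=0$, use part (a) with $h=\lfloor\log_2M\rfloor$.
- For $0<\lambda<1$, use part (b) with the largest power of two $h\le M/3$, and the bound $\Lambda^i\le1/(1-\lambda)$.
- For $\lambda=1$, use part (c) with $h=\lfloor\log_2\log_2(M+1)\rfloor$.
- For $\lambda>1$, use part (a) with $h=1$. Its objective satisfies $i\le2$, so $P\ge1/(4+4\lambda)$. ∎

*Proof of Proposition 1.* Put $\bar B=8C+4\sqrt{K\iota T}$. Run Algorithm 1 with $\chi\equiv1$ and with $\pi_m$ uniform on
$$\mathcal S_m=\{a:s_k(a)\le\bar B\text{ for all }k\le m\}.$$
If this set is empty, choose $\pi_m$ arbitrarily. The analysis in Appendix B does not depend on the selection rule.

Since $W_m(a)\ge\tau_m$ and $\sum_aq_m(a)=1$, we have $\tau_m\le\sqrt{K\iota T}$. On the event (4), it follows that
$$\rho_m\le4C+2\theta\rho_{m-1}+2\sqrt{K\iota T},$$
and induction gives $\rho_m\le\bar B$. By (5), $a_*\in\mathcal S_m$, and $N_mg(a)\le2\bar B$ for all $a\in\mathcal S_m$.

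For $a\in\mathcal S_1$, let $m_a$ be the last epoch with $a\in\mathcal S_{m_a}$. The sets are nested, so this arm contributes at most
$$\sum_{m\le m_a}\frac{N_mg(a)}{|\mathcal S_m|}\le\frac{3\bar B}{|\mathcal S_{m_a}|}$$
to $Q^i/\Lambda^i$. The arm with the $k$-th largest $m_a$ has $|\mathcal S_{m_a}|\ge k$. Hence $Q^i\le3\Lambda^i\bar B(1+\ln K)$, and Lemma 4 gives the claim. ∎
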